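# A Short Proof that Steady State Learning Leads to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the model of Fudenberg and Levine in which randomly matched Bayesian agents learn about play in an extensive-form game from their own matches. We give a short, elementary proof that steady states approach Nash equilibria as agents become patient and long-lived. The Bellman equation bounds an exponential moment of the losses an agent believes she is incurring, and one change of measure carries this bound to the true environment. The proof allows patience and lifetimes to grow at any relative speed, and it gives a polynomial bound on the gain from deviating.

Keywords: Bayesian learning, experimentation, regret, Nash equilibrium

JEL Classification: C72, C73, D83

## 1. Introduction

We consider large populations of agents who are rematched every period to play a finite extensive-form game, as in Fudenberg and Levine [1991].¹ An agent lives for $T$ periods, discounts at the factor $\delta$, and sees only the outcomes of her own matches. She therefore learns how her opponents would respond to a deviation only if she experiments. The main theorem of Fudenberg and Levine is that optimal experimentation suffices for equilibrium: if $\delta\to1$ and $T$ grows fast enough relative to $\delta$, then all limits of steady states are Nash equilibria. This paper gives a simpler proof.

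Call the shortfall of a strategy from the best-response payoff its *loss*, and call the posterior expectation of that shortfall its *perceived loss*. The proof has three steps.

1. After any history, a patient agent expects her future losses to be small on average, since she could test every strategy and keep the best one.
2. Her perceived losses are then also small on average when her observations come from the true steady state.
3. Her posterior seldom gives very little weight to a neighborhood of the truth, so her actual losses are small as well.

The difficulty lies in the second step, because the truth has prior probability zero. Our main observation is that a bound on expected future losses that holds after *every* history also bounds an *exponential* moment of their lifetime sum. The true probability of a history exceeds its subjective probability by at most a polynomial in $T$. After taking logarithms, this factor contributes only a term of order $\log T$, which is spread over $T$ periods.

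The original proof instead compares upper and lower bounds on the option value of experimenting. It uses five lemmas, four auxiliary lemmas, the posterior concentration theorem of Diaconis and Freedman [1990], the Glivenko–Cantelli theorem, and a diagonalization. Fudenberg and He [2018] adapt it to geometric lifetimes.

The closest work is Fudenberg and He [2026], who first removed the restriction on the relative growth of $T$ and $\delta$, and who also treat other learning problems. Their proof, as outlined in their Section 3, has the same three steps, and our first step is the same as theirs. The other two differ.

For the second step, they cut life into random epochs determined by observation counts. Within each epoch they compare true probabilities with a Dirichlet benchmark, arguing separately for frequently and rarely observed information sets (their Lemmas A.4, A.5 and A.7). We replace this with one supermartingale and one likelihood inequality, applied to the whole lifetime.

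For the third step, they control the posterior in all periods simultaneously. We need only a moment bound at a single date, which follows from the fact that $p^m(1-p)^n$ is single-peaked.

As a result, we never have to show that beliefs concentrate, and the only sampling theory we use is the variance of a sample mean. Our proof covers the priors in their Assumption 1, and it yields a rate, which their Theorems 1 and 2 do not state. We credit the standard techniques as they appear.

## 2. The Stage Game

The stage game is a finite extensive form with perfect recall, in which nature's probabilities are known. We rescale payoffs to lie in $[0,1]$. Most of the argument concerns one player $i$. Let $S_i$ be her set of pure strategies, and let $K=\#S_i$.

It is convenient to describe her opponents' behavior by a point in a cube. At an opponent's information set with actions $a_1,\dots,a_k$, let $q_j$ be the probability of $a_j$ given that no earlier action in the list is chosen:

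$$\pi(a_j)=q_j\prod_{l<j}(1-q_l)\quad(j<k),\qquad \pi(a_k)=\prod_{l<k}(1-q_l).\tag{2.1}$$

Collect these coordinates, over all of the opponents' information sets, into a vector $q\in[0,1]^d$. Every profile of opponents' behavior strategies arises from some $q$, and the correspondence is one-to-one in the interior.

By perfect recall, no path meets an information set twice. So when $i$ plays $s$, the probability of a terminal node is a constant times a product to which each coordinate $j$ contributes $q_j$, $1-q_j$, or $1$. In particular, her expected payoff $u(s,q)\in[0,1]$ is affine in each coordinate, with slope at most one in absolute value. The *loss*

$$\ell(s,q)=\max_{s'\in S_i}u(s',q)-u(s,q)$$

therefore lies in $[0,1]$ and satisfies

$$|\ell(s,q)-\ell(s,q')|\le 2d\,\|q-q'\|_\infty.\tag{2.2}$$

## 3. Steady States

Each player role is filled by a unit mass of agents, with mass $1/T$ at each age $t=0,\dots,T-1$. An agent of age $t$ has a history $y_t$, which lists her past strategies and the terminal nodes she has seen. She plays $s_t=r_i(y_t)$, where $r_i$ is her population's rule, against opponents drawn independently from the other populations.

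Fix $r_i$, and let $P_q$ be the law of her history when her opponents behave according to $q$, independently across periods. By Section 2, a history $y$ of length $t$ has probability

$$P_q(y)=c(y)\prod_{j=1}^d L_j(q_j),\qquad L_j(p)=p^{m_j}(1-p)^{n_j}.\tag{3.1}$$

Here $0^0=1$, and the counts $m_j,n_j$ depend only on $y$ and satisfy $m_j+n_j\le t$. The factor $c(y)$ does not depend on $q$. It is the product of nature's probabilities along $y$ if $y$ is consistent with the rule, and it is zero otherwise. We discard histories with $c(y)=0$.

A *steady state* is a distribution of histories for each population that is unchanged by a round of play, aging and replacement. Let $\bar\theta_i$ be the resulting distribution of strategies in population $i$. We also call the profile $\bar\theta$ a steady state.

Under perfect recall, each mixed strategy has a behavior strategy that induces the same distribution of outcomes against any play of the others (Kuhn [1953]). Thus $\bar\theta_{-i}$ is represented by some $q^*\in[0,1]^d$. Write $P_*$ for $P_{q^*}$ and $E_*$ for its expectation.

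By induction on age, the mass of agents with history $y$ is $P_*(y)/T$. Hence $\bar\theta_i(s)=T^{-1}\sum_{t<T}P_*(s_t=s)$. Writing $u_i$ for the payoff from a mixed profile, player $i$'s gain from her best deviation is therefore

$$\max_{s\in S_i}u_i(s,\bar\theta_{-i})-u_i(\bar\theta)=\frac1T\sum_{t<T}E_*\,\ell(s_t,q^*).\tag{3.2}$$

This identity is all that we use about steady states.

## 4. Beliefs and Value Maximization

An agent believes that $q$ is fixed, and she has a prior $\mu$ over it. We assume that there are constants $\kappa,b>0$ and a product probability measure $\nu=\nu_1\times\dots\times\nu_d$ such that

$$\kappa\nu\le\mu\le\kappa^{-1}\nu,\qquad \nu_j(I)\ge\lambda^b\ \text{ for each interval } I\subseteq[0,1]\text{ of length }\lambda\in(0,\tfrac12].\tag{4.1}$$

The priors of Fudenberg and Levine have densities over behavior strategies that are bounded above and away from zero.² They satisfy (4.1). More generally, so does any prior whose density is bounded in this way relative to a product of Dirichlet distributions, the uniform distribution being the case where all parameters equal one.

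To see this, recall that under (2.1) the Dirichlet$(\alpha_1,\dots,\alpha_k)$ law makes the $q_j$ independent, with laws Beta$(\alpha_j,\alpha_{j+1}+\dots+\alpha_k)$ (Connor and Mosimann [1969]). On the middle third of an interval of length $\lambda$, a Beta$(\alpha,\alpha')$ density is at least a constant times $(\lambda/3)^{\alpha+\alpha'}$. Since $\lambda\le1/2$, condition (4.1) holds for large enough $b$.

Let $P_\mu=\int P_q\,\mu(dq)$ be the agent's subjective law of histories, $E_\mu$ its expectation, and $\mu(\cdot\mid y)$ her posterior. Rules are optimal: after each history, they maximize the posterior expectation of the $\delta$-discounted sum of remaining payoffs. Define the *perceived loss* and its expected present value by

$$\rho_t=\int\ell(s_t,q)\,\mu(dq\mid y_t),\qquad W_t=E_\mu\Big[\sum_{k=t}^{T-1}\delta^{k-t}\rho_k\;\Big|\;y_t\Big].$$

Both are nonnegative functions of $y_t$, with $W_T=0$, and they obey the Bellman equation

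$$W_t=\rho_t+\delta\,E_\mu[W_{t+1}\mid y_t].\tag{4.2}$$

By iterated expectations, $W_t$ is the posterior expectation of $\sum_{k=t}^{T-1}\delta^{k-t}\ell(s_k,q)$. The benchmark $\max_s u(s,q)$ does not depend on the agent's choices, so maximizing payoff is the same as minimizing loss. Thus no continuation policy has a posterior expected discounted loss below $W_t$.

## 5. Patient Learning and Nash Equilibrium

We now show that steady states are approximate equilibria whenever the *effective horizon*

$$N=\min\{T,\;1/(1-\delta)\}$$

is long.

**Theorem 5.1:** *Fix the stage game and priors satisfying (4.1). There are constants $C,\eta>0$ such that, for all $T\ge1$ and $\delta\in[0,1)$, every steady state $\bar\theta$ satisfies*

$$\max_{s\in S_i}u_i(s,\bar\theta_{-i})-u_i(\bar\theta)\le CN^{-\eta}\qquad\text{for all } i.$$

*Consequently, if $\delta_m\to1$, $T_m\to\infty$, and $\bar\theta^m$ is a steady state for $(\delta_m,T_m)$, then the accumulation points of $(\bar\theta^m)$ form a nonempty set of Nash equilibria.*

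Theorem 5.1 of Fudenberg and Levine asserts the last conclusion when $T_m\ge T(\delta_m)$, for some function $T(\cdot)$. It follows by taking any function that tends to infinity as $\delta\to1$.

We first state three lemmas, one for each step of the introduction. Their proofs are in the Appendix. The constants $C_1,C_2,C_3$ depend only on $K,d,b$ and $\kappa$. In particular, they do not depend on $q^*$, which may be any point of the closed cube.

**Lemma 5.2:** *After every history, $W_t\le w$, where $w=3KN^{2/3}$.*

This comes from comparing the optimal rule with a policy that experiments and then commits, as in Lemma 5.3 of Fudenberg and Levine and Lemma A.2 of Fudenberg and He [2026]. It describes what the agent expects. The next lemma describes what happens to her in the true environment.

**Lemma 5.3:** *If $N\ge3$, then*

$$\frac1T\sum_{t<T}E_*\,\rho_t\le C_1N^{-1/4}.$$

Perceived losses could still be small because the agent is confident of something false. The last lemma limits this possibility, whatever rule she uses to collect her data.

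**Lemma 5.4:** *Let $0<\lambda\le1/2$ and $B=\{q\in[0,1]^d:\|q-q^*\|_\infty\le\lambda\}$. For every rule and every age $t$,*

$$E_*\Big[\frac1{\mu(B\mid y_t)}\Big]\le C_2\lambda^{-bd}.$$

This takes the place of Lemma 5.6 of Fudenberg and Levine and Lemma A.3 of Fudenberg and He [2026]. We follow those papers in comparing the prior with a product measure. Expected reciprocals of posterior probabilities also appear in the analysis of Thompson sampling by Agrawal and Goyal [2013].

**Proof of Theorem 5.1:** Losses are at most one, so by enlarging $C$ we may suppose that $N\ge3$. Fix $i$, take $\lambda$ and $B$ as in Lemma 5.4, and let

$$X_t=\max\{\ell(s_t,q^*)-2d\lambda,\;0\}\in[0,1].$$

By (2.2), $\ell(s_t,q)\ge X_t$ for every $q\in B$. Thus $\rho_t\ge\mu(B\mid y_t)X_t$, and so

$$X_t\le\sqrt{X_t}\le\sqrt{\rho_t/\mu(B\mid y_t)}.$$

Average over ages and histories. The Cauchy–Schwarz inequality and Lemmas 5.3 and 5.4 give

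$$\frac1T\sum_{t<T}E_*\,\ell(s_t,q^*)\le 2d\lambda+\big(C_1N^{-1/4}\cdot C_2\lambda^{-bd}\big)^{1/2}.$$

Set $\eta=1/(4bd+8)$ and $\lambda=N^{-\eta}/2$. Both terms on the right are then constant multiples of $N^{-\eta}$, so

$$\frac1T\sum_{t<T}E_*\,\ell(s_t,q^*)\le C_3N^{-\eta}.\tag{5.1.1}$$

By (3.2), the first assertion follows on taking the largest constant and the smallest exponent across players.

Along the sequence in the second assertion, $N\to\infty$. Accumulation points exist because the set of mixed profiles is compact. The gain from deviating is continuous in the profile, so it is zero at each of them. ∎

## 6. Conclusion

We close with the scope of the argument. Inequality (5.1.1) concerns one agent facing an arbitrary fixed environment, so it depends little on how the population is composed.³ For example, suppose that agents survive each period with probability $\gamma<1$. They then optimize over an infinite horizon with discount factor $\delta\gamma$, and age $t$ has mass $(1-\gamma)\gamma^t$. We obtain a quantitative form of Theorem 2 of Fudenberg and He [2026].

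**Corollary 6.1:** *With geometric lifetimes, the gain from deviating in any steady state is at most $2CN^{-\eta}$, where now $N=1/(1-\delta\gamma)$.*

**Proof:** Replace $\delta$ by $\delta\gamma$, and let the sum defining $W_t$ run to infinity. The proofs of Lemmas 5.2 and 5.4 are unchanged. The proof of Lemma 5.3 needs only $W_T\ge0$ at the last date, so it applies to every integer $T\ge N$. Hence $G(T)=\sum_{t<T}E_*\ell(s_t,q^*)$ is at most $CN^{-\eta}T$ for such $T$. Since $G$ is nondecreasing, $G(T)\le CN^{-\eta}(T+N)$ for all $T\ge1$.

The random lifetime $\tau$ has mean $1/(1-\gamma)\ge N$. The gain from deviating is therefore

$$(1-\gamma)\sum_{t\ge0}\gamma^tE_*\ell(s_t,q^*)=(1-\gamma)\,E\,G(\tau)\le2CN^{-\eta}.\qquad∎$$

We have not tried to optimize the exponent $\eta$.

## ENDNOTES

¹ References to the numbered results of Fudenberg and Levine follow the 1991 working paper.

² Their densities are continuous and strictly positive on a compact set, and they use both bounds in proving their Lemma B.1. Fudenberg and He [2026] show by example that the theorem can fail if the density is only required to be positive in the interior.

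³ Agents may, for instance, break ties differently, or hold any of finitely many priors satisfying (4.1). One simply averages (5.1.1) over the population. Unknown moves of nature are covered by including their probabilities in $q$.

## APPENDIX

**Proof of Lemma 5.2:** Let $n=\lceil N^{2/3}\rceil$. Consider the following continuation policy, followed for as long as life lasts. Play each pure strategy $n$ times, and from then on play a strategy $\hat s$ with the highest average payoff in these trials.

Fix any $q$. The trials contribute at most $Kn$ to the discounted loss. If they are completed, let $e(s)$ be the absolute difference between the average payoff of $s$ and $u(s,q)$. That average is unbiased and has variance at most $1/n$, so $e(s)$ has expectation at most $n^{-1/2}$.

Because $\hat s$ has the highest average, $\ell(\hat s,q)\le\sum_s e(s)$. The discount weights of the remaining periods sum to at most $N$. The policy's expected discounted loss under $q$ is therefore at most

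$$Kn+NKn^{-1/2}\le3KN^{2/3}.$$

This holds for every $q$, and hence under every posterior. The optimal rule does at least as well. ∎

**Proof of Lemma 5.3:** Let $R_t=\sum_{k<t}\rho_k$. We first bound an exponential moment of $R_T$ under the agent's own beliefs. This step is a discounted, discrete-time version of the lemma of Khas'minskii [1959].

By (4.2) and $w+W_t\le2w$,

$$\delta\,E_\mu[w+W_{t+1}\mid y_t]\le w+W_t-\rho_t\le(w+W_t)\Big(1-\frac{\rho_t}{2w}\Big)\le(w+W_t)\,e^{-\rho_t/(2w)}.$$

Since $R_{t+1}=R_t+\rho_t$ is determined by $y_t$, the process $\delta^t(w+W_t)e^{R_t/(2w)}$ is a supermartingale under $P_\mu$. Its initial value is at most $2w$, and $W_T\ge0$. Therefore

$$E_\mu\,e^{R_T/(2w)}\le2\delta^{-T}.\tag{5.3.1}$$

Next we compare $P_*$ with $P_\mu$. Bounds of this kind are familiar in universal coding (Krichevsky and Trofimov [1981]), and we use the shrinking argument of Blum and Kalai [1999].

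Let $\epsilon=1/(2T)$. By (4.1), the cube $(1-\epsilon)q^*+\epsilon[0,1]^d$ has prior probability at least $\kappa\epsilon^{bd}$. On this cube, $q_j\ge(1-\epsilon)q_j^*$ and $1-q_j\ge(1-\epsilon)(1-q_j^*)$. So for every history $y$ of length $T$, (3.1) gives

$$P_q(y)\ge(1-\epsilon)^{Td}P_*(y)\ge2^{-d}P_*(y).$$

Integrating over the cube yields

$$P_*(y)\le D\,P_\mu(y),\qquad D=\kappa^{-1}2^d(2T)^{bd}.\tag{5.3.2}$$

Jensen's inequality, (5.3.2) and (5.3.1) now give

$$e^{E_*R_T/(2w)}\le E_*\,e^{R_T/(2w)}\le2D\,\delta^{-T},$$

that is,

$$\frac{E_*R_T}{T}\le2w\Big(\frac{\log(2D)}{T}+\log\frac1\delta\Big).$$

Since $T\ge N\ge3$, the quantity $\log(2D)$ is at most a constant times $\log T$, and $(\log T)/T\le(\log N)/N$. Since $1-\delta\le1/N$, we also have $\log(1/\delta)\le2/N$. With $w=3KN^{2/3}$, the right side is thus at most a constant times $N^{-1/3}\log N$, and hence at most $C_1N^{-1/4}$. ∎

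**Proof of Lemma 5.4:** Fix a history $y$ of length $t$, with likelihood factors $L_j$ as in (3.1). Write $B=B_1\times\dots\times B_d$, and set

$$A_j=\int_{[0,1]}L_j\,d\nu_j,\qquad J_j=\int_{B_j}L_j\,d\nu_j>0.$$

Let $p\in[0,1]\setminus B_j$. The segment from $q_j^*$ to $p$ contains a subinterval of $B_j$ of length $\lambda$. Because $L_j$ is single-peaked (that is, quasi-concave), it is at least $\min\{L_j(q_j^*),L_j(p)\}$ throughout that segment. So by (4.1),

$$J_j\ge\lambda^b\min\{L_j(q_j^*),L_j(p)\}.$$

The product of two nonnegative numbers is at most their minimum times their sum. Therefore

$$L_j(q_j^*)\,L_j(p)\le\lambda^{-b}J_j\,\big[L_j(q_j^*)+L_j(p)\big].$$

Integrate over $p\notin B_j$ with respect to $\nu_j$, add $L_j(q_j^*)J_j$ to both sides, and divide by $J_j$. This gives

$$L_j(q_j^*)\,\frac{A_j}{J_j}\le2\lambda^{-b}\big[L_j(q_j^*)+A_j\big]=4\lambda^{-b}\int L_j\,d\tilde\nu_j,\tag{5.4.1}$$

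where $\tilde\nu_j$ is the equal mixture of $\nu_j$ and the point mass at $q_j^*$.

By Bayes' rule and (4.1), $\mu(B\mid y)\ge\kappa^2\prod_j(J_j/A_j)$. Multiplying the inequalities (5.4.1) over $j$ and using (3.1), we obtain

$$\frac{P_*(y)}{\mu(B\mid y)}\le\kappa^{-2}4^d\lambda^{-bd}\int P_q(y)\,\tilde\nu(dq),\qquad\tilde\nu=\tilde\nu_1\times\dots\times\tilde\nu_d.$$

The probability measure $\tilde\nu$ does not depend on $y$, and for each $q$ the numbers $P_q(y)$ sum to one over histories of length $t$. Summing over these histories proves the lemma, with $C_2=\kappa^{-2}4^d$. ∎
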